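# Mixing Criteria for Scheduled Traffic with Heavy and Super-Heavy Tailed Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduled traffic, the customer booked for time $j$ arrives at time $j+\xi_j$, where the perturbations $\xi_j$ are independent and identically distributed. Araman and Glynn showed that super-heavy tailed perturbations give the arrival counts a Brownian limit. We ask whether such traffic actually forgets its past. For positive perturbations whose density is eventually nonincreasing, we prove that the traffic is strongly mixing if and only if the mean is finite or the tail is slowly varying. It is absolutely regular if and only if the mean is finite or the hazard rate $h$ satisfies $\int^\infty xh(x)^2dx<\infty$. Thus mixing is lost when the tail becomes heavy enough, and returns when it becomes heavier still. In the slowly varying case the traffic is even $\rho$-mixing, a property that no Pareto-like tail produces. In that case we also bound, from above and below, the maximal correlation and the mutual information between past and future.

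## 1 Introduction

The analysis of a queue with dependent input often starts from a mixing assumption, which says that the arrivals seen so far are nearly independent of those in the distant future. In this paper, we study when this assumption holds for scheduled traffic. Customer $j$ has an appointment at time $j$ and arrives at time $j+\xi_j$. The perturbations $\xi_j$ are independent and identically distributed (iid) positive random variables (rvs).

The model goes back to Winsten (1959). When the perturbations have finite mean, the centered arrival count is stochastically bounded; see Araman et al. (2022). For Pareto-like tails with exponent in $(0,1)$, Araman and Glynn (2012) obtained a functional central limit theorem (FCLT) whose limit is a fractional Brownian motion with negatively correlated increments. Araman and Glynn (2023) then found that a class of slowly varying tails, which they call super-heavy, leads to ordinary Brownian motion.

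That FCLT concerns only counts over long intervals. It leaves open whether the full record of past arrivals helps to predict the distant future. One might expect it to, because when the mean is infinite, infinitely many of the customers outstanding at time $0$ are still outstanding at any later time.

We answer this question for perturbations with an eventually nonincreasing density. When the mean is infinite, the traffic is strongly mixing exactly when the tail is slowly varying; see Theorems 1 and 2. A second threshold, inside the slowly varying class, decides whether it is absolutely regular; see Theorem 3. In particular, there are super-heavy tails for which all correlations between the past and the distant future tend to zero uniformly, while their joint law remains singular with respect to the product law.

The closest results that we know concern stationary Gaussian sequences. For these, strong mixing and $\rho$-mixing coincide (Kolmogorov and Rozanov 1960), and were characterized by Helson and Sarason (1967). Absolute regularity was characterized by Ibragimov and Solev; see Ibragimov and Rozanov (1978). Our theorems are counterparts of these results. The Gaussian theory reduces prediction to linear prediction, and that reduction is not available for a point process. For negatively associated point processes, Poinas et al. (2019) bound mixing coefficients by covariances of counts. Here the total covariance between past and future diverges whenever the mean is infinite. We know of no earlier proof of strong mixing for scheduled traffic with infinite mean.

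## 2 Description of Main Results

Let $(\xi_j:j\in\mathbb Z)$ be iid positive rvs with distribution function $F$, and put $\bar F=1-F$. Write $T_j=j+\xi_j$ and
$$N(A)=\sum_j I(T_j\in A).$$
The random measure $N$ is locally finite and stationary under integer shifts. It records arrival times, but not the identities of the customers.

For an integer $n\ge0$, let $\mathcal P$ and $\mathcal F_n$ be the $\sigma$-fields generated by the restrictions of $N$ to $(-\infty,0]$ and $(n,\infty)$. Let $\mu_n$ be the joint law of these restrictions, and $\mu_n'$ the product of their laws. Define
$$\alpha(n)=\sup_{A\in\mathcal P,\,B\in\mathcal F_n}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|,\qquad \rho(n)=\sup_{Y\in L^2(\mathcal P),\,Z\in L^2(\mathcal F_n)}|\mathrm{Corr}(Y,Z)|,$$
$$\beta(n)=\sup_C|\mu_n(C)-\mu_n'(C)|,\qquad \mathcal I(n)=D(\mu_n\|\mu_n'),$$
where $D$ denotes relative entropy. The traffic is *strongly mixing*, *$\rho$-mixing* or *absolutely regular* if $\alpha(n)$, $\rho(n)$ or $\beta(n)$, respectively, tends to $0$. All four coefficients are nonincreasing, and
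$$4\alpha(n)\le\rho(n),\qquad 2\alpha(n)\le\beta(n)\le\mathcal I(n)^{1/2};\tag{2.1}$$
see Section 1.1 of Bradley (2005).

Our first result needs no smoothness. Recall that $\bar F$ is slowly varying if $\bar F(2x)/\bar F(x)\to1$ as $x\to\infty$.

**Theorem 1.** *Let $\xi_0$ be any positive rv.*

*i.) If $\mathbb E\xi_0<\infty$, then $\beta(n)\le2\sum_{k\ge n}\bar F(k)\to0$.*

*ii.) If $\mathbb E\xi_0=\infty$ and the traffic is strongly mixing, then $\bar F$ is slowly varying.*

The main issue is the converse to ii.). For it, we assume:

**(M)** There are $x_0\ge2$ and a positive nonincreasing function $f$ such that $\bar F(x)=\int_x^\infty f(y)\,dy$ for $x\ge x_0$.

For $x>x_0$, put
$$h(x)=\frac{f(x)}{\bar F(x)},\qquad \varepsilon(x)=\sup_{y\ge x}yh(y),\qquad J(x)=\int_x^\infty yh(y)^2\,dy.$$
For large $x$,
$$\frac x2f(x)\le\bar F(x/2)-\bar F(x),\qquad \log\frac{\bar F(x)}{\bar F(2x)}=\int_x^{2x}h(y)\,dy\le\min\{\varepsilon(x),J(x)^{1/2}\}.$$
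So, under (M), $\bar F$ is slowly varying if and only if $\varepsilon(x)\to0$. Moreover, finiteness of $J$ implies slow variation.

**Theorem 2.** *Assume (M). For $n>x_0$,*
$$\rho(n)\le\frac{\pi\,\varepsilon(n)}{\sqrt{F(n)}}.\tag{2.2}$$
*If $\bar F$ is slowly varying, then also $\rho(n)\ge\varepsilon(4n)/40$ for all large $n$. Consequently, when $\mathbb E\xi_0=\infty$, strong mixing, $\rho$-mixing and slow variation of $\bar F$ are equivalent.*

We turn next to the second threshold.

**Theorem 3.** *Assume (M).*

*i.) If $J$ is finite, then $10^{-5}J(4n)\le\mathcal I(n)\le J(n)$ for all large $n$.*

*ii.) If $J$ is infinite and $\bar F$ is slowly varying, then $\beta(n)=1$ for every $n$.*

*Consequently, the traffic is absolutely regular if and only if $\mathbb E\xi_0<\infty$ or $J$ is finite.*

The $\rho$-mixing in Theorem 2 fails for every Pareto-like tail, however light.

**Proposition 1.** *If $\bar F(x)\sim\kappa x^{-r}$ for some $\kappa,r>0$, then the traffic is not $\rho$-mixing.*

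These results give the following picture, in which $a>0$.

| $\bar F(x)$ for large $x$ | strongly mixing | $\rho$-mixing | absolutely regular |
|---|---|---|---|
| $x^{-r}$, $r>1$ | yes | no | yes |
| $x^{-r}$, $0<r\le1$ | no | no | no |
| $\exp(-(\log x)^\gamma)$, $1/2\le\gamma<1$ | yes | yes | no |
| $\exp(-(\log x)^\gamma)$, $0<\gamma<1/2$ | yes | yes | yes |
| $(\log x)^{-a}$ | yes | yes | yes |

In the third and fourth rows, $\rho(n)$ has exact order $(\log n)^{\gamma-1}$. In the last row, both $\rho(n)$ and $\mathcal I(n)$ have exact order $1/\log n$. All the lower bounds behind the table use only counts between integer times. The table therefore also applies to the stationary sequence $(N((j-1,j]):j\in\mathbb Z)$.

Araman and Glynn (2023) call the tail super-heavy when some function $a(t)\le t$ satisfies $\bar F(a(t))\sim\bar F(t)$ and $a(t)=o(t\bar F(a(t)))$. This implies slow variation, so under (M) all such traffic is $\rho$-mixing. It need not be absolutely regular. To see this, let $\bar F(x)=e^{-g(\log x)}$ for large $x$, with $g(s)=(s/\log s)^{1/2}$. Then (M) holds and $g'(s)\sim(4s\log s)^{-1/2}$. Since $g(s)-g(s-2g(s))\to0$, the choice $a(t)=t\bar F(t)^2$ shows that the tail is super-heavy. However, $J(x)=\int_{\log x}^\infty g'(s)^2ds=\infty$.

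Theorem 2 also extends the Brownian limit to nonlinear statistics of the traffic. Ibragimov (1975) proved that a stationary $\rho$-mixing sequence obeys the FCLT if it has a finite moment of order greater than $2$ and the variance of its partial sums diverges. This gives the following.

**Corollary 1.** *Assume (M) and that $\bar F$ is slowly varying. Let $W_j$ be a fixed measurable function of the restriction of $N(j+\cdot)$ to a bounded interval. Suppose that $\mathbb E|W_0|^p<\infty$ for some $p>2$, and that $\sigma_n^2=\mathrm{Var}(W_1+\dots+W_n)\to\infty$. Then $\sigma_n^{-1}\sum_{j=1}^{\lfloor nt\rfloor}(W_j-\mathbb EW_0)$ converges weakly in $D[0,1]$ to standard Brownian motion.*

Finally, (M) cannot simply be dropped. When the mean is infinite, mixing depends on the customers being anonymous, and an irregular distribution can reveal their identities.

**Proposition 2.** *Suppose that $\mathbb E\xi_0=\infty$. The traffic with perturbations $\lceil\xi_j\rceil-(1+\lceil\xi_j\rceil)^{-1}$ has $\alpha(n)=1/4$ for every $n$.*

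## 3 Proof of Main Results

### 3.1 Proof of Theorem 1

The past $\mathcal P$ depends only on $(\xi_j:j\le0)$. Replace these rvs by an independent copy. The resulting traffic on $(n,\infty)$ has the same law as before and is independent of $\mathcal P$. It agrees with the original traffic unless, in one of the two copies, some customer $j\le0$ arrives after time $n$. This has probability at most $2\sum_{k\ge n}\bar F(k)$, which proves i.).

Part ii.) rests on the classical principle that strong mixing restricts the normalization in a central limit theorem; see Chapter 18 of Ibragimov and Linnik (1971). Let $\eta,\eta'$ be independent copies of $\lceil\xi_0\rceil$, and put $\bar H(x)=\mathbb P(|\eta-\eta'|>x)$. For integers $m\ge1$,
$$v(m):=\mathrm{Var}\,N((0,m])=\sum_j\mathbb P\big(j+\eta\in[1,m],\ j+\eta'\notin[1,m]\big)=\mathbb E\min(m,|\eta-\eta'|)=\int_0^m\bar H(x)\,dx.$$
Since $\mathbb E\xi_0=\infty$, we have $v(m)\to\infty$.

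The correlation between $N((-m,0])$ and $N((0,m])$ is $v(2m)/(2v(m))-1$. Suppose it converges to $c$ along a subsequence. Each linear combination of the two counts is a sum of independent, uniformly bounded rvs. By Lindeberg's theorem, the standardized pair converges along that subsequence to a normal pair with correlation $c$.

For fixed $n$, replacing $N((0,m])$ by $N((n,n+m])$ does not change this limit, because their difference has mean zero and variance at most $4v(n)$. The events that the two counts exceed their means then give $\alpha(n)\ge|\arcsin c|/(2\pi)$ for every $n$. Strong mixing forces $c=0$, so $v(2m)/v(m)\to2$. Hence
$$\bar H(m)\ge\bar H(2m)\ge\frac{v(4m)-v(2m)}{2m}\sim\frac{v(m)}m\ge\bar H(m),$$
and the monotone function $\bar H$ is slowly varying.

For positive integers $m$ and $K$,
$$2F(K)\bar F(m+K)\le\bar H(m)\le2\bar F(m).$$
Letting $m\to\infty$ and then $K\to\infty$ shows that $\bar H\sim2\bar F$ whenever either function is slowly varying. This proves ii.). ∎

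The last observation and Karamata's theorem show that, for slowly varying $\bar F$,
$$v(m)\sim2m\bar F(m).\tag{3.1}$$

### 3.2 Proof of Theorem 2

We write $\rho(U,V)$ for the maximal correlation of random elements $U,V$, and $\mathcal I(U;V)$ for their mutual information. The main step is an inequality for finitely many customers.

Consider independent customers $k=0,\dots,K$ and a finite set of cells. Customer $k$ is *late* with probability $s_k\in(0,1)$. A late customer is placed in at most one cell, and the other customers are not placed. Let $p_{kc}>0$ be the unconditional probability that $k$ is placed in cell $c$, and put
$$q_k=\sum_cp_{kc}\le s_k,\qquad w_{kc}=\frac{p_{kc}}{1-q_k}.$$
Let $S$ be the set of late customers, and $X$ the vector of cell counts.

**Lemma 1.** *Suppose that $p_{kc}$ is nonincreasing in $k$ for each $c$. Let $\phi_0\ge\dots\ge\phi_K>0$, and put $\psi_c=\sum_kw_{kc}\phi_k/\sum_kw_{kc}$. Then*
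$$\rho(S,X)^2\le\max_k\frac{\sum_cp_{kc}\psi_c}{s_k\phi_k}.$$

*Proof.* Note that $w_{kc}$ is also nonincreasing in $k$. Let $A\subseteq S$ be the set of placed customers, and put $V_k=I(k\notin A)$. A subscript $z$ denotes conditioning on $X=z$. We write $|z|=\sum_cz_c$, and $e_c$ for the unit vector of cell $c$.

*Step 1: the conditional law of $A$.* Given $z$, create $z_c$ slots in each cell $c$. A *matching* is an injection from the slots to the customers. Its weight is the product of the $w_{kc}$ over its pairs. Under $\mathbb P_z$, the set $A$ is distributed as the range of a matching drawn with probability proportional to its weight. We need three facts.

- (a) If $|z|\le K$, the laws of $A$ under $\mathbb P_z$ and $\mathbb P_{z+e_c}$ can be coupled so that the first set is contained in the second.
- (b) $\mathrm{Cov}_z(V_k,V_l)\le0$ for $k\ne l$.
- (c) $\mathbb E_zV_k$ is nondecreasing in $k$.

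Facts (a) and (b) are instances of the negative regression theorem of Dubhashi and Ranjan (1998). We include proofs by the path switching familiar from monomer-dimer theory (Heilmann and Lieb 1972, van den Berg 1999).

For (a), draw independent matchings $M$ for $z$ and $M'$ for $z+e_c$. Starting at the extra slot, follow edges of $M'$ and $M$ alternately. This path ends at a customer used by $M'$ but not by $M$. Exchanging $M$ and $M'$ on all slots off the path is an involution that preserves the product of the weights. So the matching that equals $M'$ on the path and $M$ elsewhere has the law of $M'$. Its range is the range of $M$ together with the endpoint of the path.

For (b), take two matchings for $z$, where $M$ uses both $k$ and $l$, and $M'$ uses neither. On the alternating path that starts at $k$, every later customer is used by $M'$, so the path avoids $l$. Exchanging the matchings along this path is injective and preserves the product of the weights. It follows that
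$$\mathbb P_z(V_k=V_l=0)\,\mathbb P_z(V_k=V_l=1)\le\mathbb P_z(V_k=1,V_l=0)\,\mathbb P_z(V_k=0,V_l=1),$$
which is (b).

For (c), let $k<l$. In a matching that uses $l$ but not $k$, replace $l$ by $k$. This map is injective and does not decrease the weight.

*Step 2: the effect of one more arrival.* Put $\Phi=\sum_{k\in A}\phi_k$. We claim that, for $|z|\le K$,
$$\mathbb E_{z+e_c}\Phi-\mathbb E_z\Phi\le\psi_c.\tag{3.2}$$
Write $w_k=w_{kc}$ and $W=\sum_kw_kV_k$. A matching for $z+e_c$ consists of a matching for $z$ and one customer unused by it. Therefore
$$\mathbb E_{z+e_c}\Phi-\mathbb E_z\Phi=\frac{\mathrm{Cov}_z(W,\Phi)+\sum_kw_k\phi_k\,\mathbb E_zV_k}{\sum_kw_k\,\mathbb E_zV_k}.$$
Since $\sum_kV_k$ is constant under $\mathbb P_z$, the covariance matrix of the $V_k$'s has zero row sums. By (b) and the monotonicity of $w$ and $\phi$,
$$\mathrm{Cov}_z(W,\Phi)=\sum_{k<l}(w_k-w_l)(\phi_k-\phi_l)\,\mathrm{Cov}_z(V_k,V_l)\le0.$$
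By (c), the sequences $\phi_k$ and $\mathbb E_zV_k$ are oppositely ordered. Chebyshev's sum inequality with weights $w_k$ gives $\sum_kw_k\phi_k\mathbb E_zV_k\le\psi_c\sum_kw_k\mathbb E_zV_k$. This proves (3.2).

*Step 3: contraction.* We use the method of Chen (1998), which bounds an eigenvalue by a Lipschitz contraction. For a function $g$ on sets of customers, put
$$\|g\|=\max_{B,\ k\notin B}\frac{|g(B\cup\{k\})-g(B)|}{\phi_k},\qquad G(z)=\mathbb E_zg(S),\qquad (\mathsf Tg)(B)=\mathbb E[G(X)\mid S=B].$$
Given all the placements, $S$ has the law of $A\cup A^*$, where $A^*$ contains each $k$ independently with probability $(s_k-q_k)/(1-q_k)$. So $G(z)=\mathbb E_z\tilde g(A)$, where $\tilde g(B)=\mathbb Eg(B\cup A^*)$ satisfies $\|\tilde g\|\le\|g\|$. The coupling in (a), together with (3.2), gives
$$|G(z+e_c)-G(z)|\le\|g\|\,\psi_c.$$
Adding a customer $k$ to $S$ independently adds $e_c$ to $X$ with probability $p_{kc}/s_k$, and adds nothing with the remaining probability. Hence
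$$\|\mathsf Tg\|\le\|g\|\max_k\frac{\sum_cp_{kc}\psi_c}{s_k\phi_k}.$$
The operator $\mathsf T$ is self-adjoint on the finite-dimensional space of functions of $S$. Its largest eigenvalue on mean-zero functions is $\rho(S,X)^2$. A corresponding eigenfunction is nonconstant, so it has $\|g\|>0$. The lemma follows. ∎

*The upper bound.* Fix $n>x_0$. Let $S=\{k\ge0:T_{-k}>n\}$, and let $\Xi$ be the measure that counts the arrivals in $(n,\infty)$ of the customers $j\le0$. Given the history of these customers up to time $n$, the law of $\Xi$ depends only on $S$. The customers $j\ge1$ are independent of all this. So the past, $S$, $\Xi$ and the future form a Markov chain, and
$$\rho(n)\le\rho(S,\Xi),\qquad \mathcal I(n)\le\mathcal I(S;\Xi).\tag{3.3}$$
Because $f$ is nonincreasing,
$$\bar F(x)\le\sum_{k\ge0}f(k+x)\le f(n)+1,\qquad x\ge n.\tag{3.4}$$

Let $\mathcal C_i$ be the partition of $(n,n+i]$ into cells of the form $(x,x+2^{-i}]$. We apply Lemma 1 to the customers scheduled at $0,-1,\dots,-K$, with
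$$s_k=\bar F(n+k),\qquad p_{kc}=\int_cf(k+x)\,dx,\qquad \phi_k=(n+k)^{-1/2}.$$
These weights $\phi_k$ come from the usual proof of Hilbert's inequality. We may assume that $\varepsilon=\varepsilon(n)$ is finite. For $x>n$,
$$f(k+x)\le\frac{\varepsilon\,\min(\bar F(x),s_k)}{k+x}.\tag{3.5}$$
Consequently,
$$\sum_{k\ge0}f(k+x)\phi_k\le\varepsilon\bar F(x)\int_0^\infty\frac{du}{(u+x-1)\sqrt u}=\frac{\pi\varepsilon\bar F(x)}{\sqrt{x-1}}.$$
Now $p_{kc}\le w_{kc}\le p_{kc}/F(n)$. Integrating the last display and (3.4) over a cell gives
$$\limsup_{K\to\infty}\psi_c\le\frac{\pi\varepsilon}{F(n)}\sup_{x\in c}\frac1{\sqrt{x-1}}\le\frac{\pi\varepsilon}{F(n)}\inf_{x\in c}\frac1{\sqrt{x-n}}.$$
The second inequality holds because $n\ge2$ and the cell has length at most $1$.

Fix $b>\pi\varepsilon/F(n)$. There are finitely many cells, so for all large $K$ and every $k\le K$, (3.5) yields
$$\sum_cp_{kc}\psi_c\le b\,\varepsilon s_k\int_n^\infty\frac{dx}{(k+x)\sqrt{x-n}}=\pi b\,\varepsilon\,s_k\phi_k.$$
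By Lemma 1, the maximal correlation in the finite system is at most $(\pi b\varepsilon)^{1/2}$.

As $K\to\infty$, the cell counts almost surely become equal to $(\Xi(c):c\in\mathcal C_i)$. The correlation bound therefore holds between any bounded function of the latter vector and any function of finitely many indicators $I(k\in S)$. As $i\to\infty$, the $\sigma$-fields generated by these vectors increase to $\sigma(\Xi)$. So such functions are dense in the two $L^2$ spaces, and $\rho(S,\Xi)\le(\pi b\varepsilon)^{1/2}$. Letting $b$ decrease to $\pi\varepsilon/F(n)$ proves (2.2).

*The lower bound.* Let $\bar F$ be slowly varying. For $i\ge0$, put $m_i=2^in$, $v_i=v(m_i)$, and
$$Y_i=\frac{N((-2m_i,-m_i])-m_i}{\sqrt{v_i}},\qquad Z_i=\frac{N((m_i,2m_i])-m_i}{\sqrt{v_i}},\qquad r_i=-\mathbb EY_iZ_i.$$
The rvs $Y_i$ and $Z_i$ have mean zero and unit variance. They are measurable with respect to $\mathcal P$ and $\mathcal F_n$, respectively. Writing $m=m_i$,
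$$r_i=\frac1{v(m)}\sum_j\mathbb P(T_j\in(-2m,-m])\,\mathbb P(T_j\in(m,2m]).$$
At least $m/2$ integers $j$ lie in $[-2m,-3m/2]$. For each of them, the first probability is at least $F(m/2)$ and the second is at least $mf(4m)$. By (3.1),
$$r_i\ge(1+o(1))\frac{mf(4m)}{4\bar F(m)}$$
as $m\to\infty$. On $[4m,8m]$ we have $yh(y)\le8mf(4m)/\bar F(8m)$. So, for all large $n$ and every $i\ge0$,
$$r_i\ge\frac1{40}\sup_{4m_i\le y\le8m_i}yh(y).\tag{3.6}$$
Thus $\rho(n)\ge\sup_ir_i\ge\varepsilon(4n)/40$. The stated equivalences follow from (2.1), (2.2) and Theorem 1. ∎

### 3.3 Proof of Theorem 3

*The upper bound.* We retain $S$, $\Xi$, $\mathcal C_i$ and $p_{kc}$ from (3.3) and the lines after it. Let $\mathcal G_x$ be generated by the events $\{T_j\le y\}$ with $j\le0$ and $y\le x$. For a cell $c$ with left endpoint $x_c$, both $S$ and the counts in earlier cells are $\mathcal G_{x_c}$-measurable. The chain rule therefore gives
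$$\mathcal I\big(S;(\Xi(c):c\in\mathcal C_i)\big)\le\sum_{c\in\mathcal C_i}\mathcal I(\mathcal G_{x_c};\Xi(c)).\tag{3.7}$$

Fix $c$ and write $x=x_c$. Given $\mathcal G_x$, the count $\Xi(c)$ is a sum of independent Bernoulli rvs with parameters
$$\theta_k=I(T_{-k}>x)\,\frac{p_{kc}}{\bar F(k+x)},\qquad k\ge0.$$
Put
$$\Lambda=\sum_k\theta_k,\qquad \lambda=\mathbb E\Lambda=\sum_kp_{kc},\qquad \tau=\sum_k\mathbb E\theta_k^2=\sum_k\frac{p_{kc}^2}{\bar F(k+x)}.$$
The $\theta_k$'s are independent, so $\mathrm{Var}\,\Lambda\le\tau$.

Let $\nu$ be the conditional law of $\Xi(c)$ given $\mathcal G_x$, and let $\mathrm{Po}(\lambda)$ be the Poisson law with mean $\lambda$. The relative entropy of a Bernoulli$(\theta)$ law with respect to $\mathrm{Po}(\theta)$ is $(1-\theta)\log(1-\theta)+\theta\le\theta^2$. As in Kontoyiannis et al. (2005), data processing then gives $D(\nu\|\mathrm{Po}(\Lambda))\le\sum_k\theta_k^2$. Since $\nu$ has mean $\Lambda$,
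$$D(\nu\|\mathrm{Po}(\lambda))=D(\nu\|\mathrm{Po}(\Lambda))+\Lambda\log\frac\Lambda\lambda-\Lambda+\lambda\le\sum_k\theta_k^2+\frac{(\Lambda-\lambda)^2}\lambda.$$
Mutual information is at most the expected relative entropy of the conditional law with respect to any fixed law. Hence
$$\mathcal I(\mathcal G_x;\Xi(c))\le(1+\lambda)\,\frac\tau\lambda.$$

By (3.4), $\int_c\bar F(y)\,dy\le\lambda\le2^{-i}(f(n)+1)$. The Cauchy–Schwarz inequality gives
$$p_{kc}^2\le\int_c\bar F(k+y)^2dy\int_ch(k+y)^2dy\le\lambda\,\bar F(k+x)\int_ch(k+y)^2dy.$$
So $\tau/\lambda\le\sum_k\int_ch(k+y)^2dy$, and the right-hand side of (3.7) is at most
$$\big(1+2^{-i}(f(n)+1)\big)\sum_{k\ge0}\int_{n+k}^\infty h(y)^2dy\le\big(1+2^{-i}(f(n)+1)\big)J(n).$$
Mutual information is continuous along increasing $\sigma$-fields. Letting $i\to\infty$ and using (3.3), we obtain $\mathcal I(n)\le J(n)$.

*The lower bounds.* In both i.) and ii.), $\bar F$ is slowly varying. Take $n$ so large that (3.6) holds and $\sum_{i\ge0}1/v_i\le1$, which is possible by (3.1). We combine the correlations at different scales in the statistic
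$$Q=\sum_{i=0}^dr_iY_iZ_i,\qquad\text{and put}\qquad R=\sum_{i=0}^dr_i^2.$$
By (3.6),
$$\lim_{d\to\infty}R\ge J(4n)/1600.\tag{3.8}$$

For disjoint bounded sets $B_a$,
$$\sum_{b\ne a}|\mathrm{Cov}(N(B_a),N(B_b))|=\sum_j\mathbb P(T_j\in B_a)\sum_{b\ne a}\mathbb P(T_j\in B_b)\le\mathrm{Var}\,N(B_a).$$
It follows that $\mathrm{Var}\sum_at_aN(B_a)\le2\sum_at_a^2\,\mathrm{Var}\,N(B_a)$ for all real $t_a$. The covariance matrix of $(Y_0,\dots,Y_d,Z_0,\dots,Z_d)$ thus has operator norm at most $2$. In particular, its rows and columns have Euclidean norm at most $2$. If $(a_{il})$ and $(b_{il})$ are any of its four blocks, the Cauchy–Schwarz inequality gives
$$\sum_{i,l}r_ir_l|a_{il}b_{il}|\le\sum_{i,l}\frac{r_i^2+r_l^2}2|a_{il}b_{il}|\le4R.\tag{3.9}$$

Under $\mu_n'$, the statistic $Q$ has mean $0$, and its variance is at most $4R$ by (3.9). Under $\mu_n$, it has mean $-R$ and
$$\mathrm{Var}\,Q=\sum_{i,l}r_ir_l\big(\mathbb EY_iY_l\;\mathbb EZ_iZ_l+\mathbb EY_iZ_l\;\mathbb EZ_iY_l+\kappa_{il}\big),$$
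where $\kappa_{il}$ is the joint cumulant of $Y_i,Z_i,Y_l,Z_l$.

For four centered indicators $U_1,\dots,U_4$, the joint cumulant has absolute value at most $4\mathbb E|U_1|=8\,\mathrm{Var}\,U_1$. Cumulants add over the independent customers, so
$$|\kappa_{il}|\le\frac{8\min(v_i,v_l)}{v_iv_l}\le\frac8{\sqrt{v_iv_l}}.$$
Together with (3.9), this gives
$$\mathrm{Var}\,Q\le8R+8\Big(\sum_ir_iv_i^{-1/2}\Big)^2\le16R.$$

Chebyshev's inequality, applied to the event $\{Q\le-R/2\}$ under both laws, shows that $\beta(n)\ge1-80/R$. If $J$ is infinite, (3.8) gives $\beta(n)=1$ for all large $n$. By monotonicity this holds for every $n$, proving ii.).

For i.), let $p,p'$ be densities of $\mu_n,\mu_n'$ with respect to a common measure. Recall that $\int(\sqrt p-\sqrt{p'})^2\le D(\mu_n\|\mu_n')$. Therefore
$$R^2=\Big(\int Q\,(p-p')\Big)^2\le\int\big(\sqrt p-\sqrt{p'}\big)^2\cdot2\int Q^2(p+p')\le\mathcal I(n)\,(40R+2R^2).$$
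So $\mathcal I(n)\ge R/(40+2R)$. By (3.8),
$$\mathcal I(n)\ge\frac{J(4n)}{64000+2J(4n)},$$
which is at least $10^{-5}J(4n)$ for large $n$.

The final assertion follows from i.), ii.), (2.1) and Theorem 1. ∎

### 3.4 Proof of Propositions 1 and 2

For Proposition 1, the case $r\le1$ follows from Theorem 1 and (2.1). Let $r>1$, and put $\Gamma(u)=\sum_{k\ge u}\bar F(k)$. For integer $t$, let $L(t)=\sum_{j\le t}I(T_j>t)$ be the number of outstanding customers. This sequence is stationary and ergodic, with mean $\ell=\Gamma(0)<\infty$. Its increments are observable, since $L(t)-L(t-1)=1-N((t-1,t])$. With either choice of sign, the ergodic theorem gives
$$L(t)=\ell+\lim_{K\to\infty}\frac1K\sum_{s=1}^K\big(L(t)-L(t\pm s)\big)\quad\text{a.s.}$$
Up to null sets, the equally likely events
$$A_m=\Big\{\frac1m\sum_{t=1-m}^0L(t)\ge\ell+\frac12\Big\},\qquad B_m=\Big\{\frac1m\sum_{t=n+1}^{n+m}L(t)\ge\ell+\frac12\Big\}$$
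therefore belong to $\mathcal P$ and $\mathcal F_n$, respectively.

We first bound $\mathbb P(A_m)$. The sum in $A_m$ equals $\sum_jU_j$, where $U_j$ counts the integers $t\in(-m,0]$ with $j\le t<T_j$. The $U_j$'s are independent. Put $\theta=\min(r-1,1/2)$ and $\delta=\theta/(2r)$. Then
$$V:=\sum_j\mathbb EU_j^2=\sum_{s,t=1}^m\Gamma(|s-t|)=O(m^{2-\theta}),$$
$$\sum_j\mathbb P(U_j>\delta m)\le m\bar F(\lfloor\delta m\rfloor)+\Gamma(\lfloor\delta m\rfloor)=O(m^{1-r}).$$
By Bennett's inequality, a sum of independent $[0,y]$-valued rvs with total variance at most $V$ exceeds its mean by $x$ or more with probability at most $(eV/(xy))^{x/y}$. For the rvs $\min(U_j,\delta m)$, with $x=m/2$ and $y=\delta m$, this bound is $O(m^{-r})$. Hence $\mathbb P(A_m)\le Cm^{1-r}$, where $C$ does not depend on $n$.

Next, let $E_m$ be the event that $\xi_j>4m$ for some $j\in(-2m,-m]$. Then $\mathbb P(E_m)\sim\kappa4^{-r}m^{1-r}$. Let $L'(t)$ count only the outstanding customers with $j>-m$. The process $L'$ is independent of $E_m$, and $\mathbb E(L(t)-L'(t))=\Gamma(t+m)$ for $t>-m$. So the averages of $L'$ over both windows converge in probability to $\ell$.

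If $m\ge n$ and $E_m$ occurs, then $L\ge L'+1$ throughout both windows. It follows that $\mathbb P(A_m\cap B_m)\ge(1-o(1))\mathbb P(E_m)$. For every $n$, we conclude that
$$\rho(n)\ge\liminf_{m\to\infty}\mathrm{Corr}(I(A_m),I(B_m))\ge\kappa4^{-r}/C>0.\qquad∎$$

For Proposition 2, let $T_j$ now denote the modified arrival times. The fractional part of $T_j$ determines $\lceil\xi_j\rceil$, so the value of $T_j$ determines $j$. Hence
$$U=\sum_{k=0}^KI(T_{-k}>0),\qquad U'=\sum_{k=0}^KI(T_{-k}>n)$$
are measurable with respect to $\mathcal P$ and $\mathcal F_n$, respectively. The modification leaves the tail unchanged at integers. So $\mathbb E|U-U'|\le n$, while $\mathrm{Var}\,U=\sum_{k=0}^KF(k)\bar F(k)\to\infty$ as $K\to\infty$. By Lindeberg's theorem, the probabilities of $\{U>\mathbb EU\}$, of $\{U'>\mathbb EU\}$ and of their intersection all tend to $1/2$. Thus $\alpha(n)$ equals its largest possible value, $1/4$. ∎
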